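# A damped limited shrinkage thresholding ADMM for sparse optimization with a restricted isometry condition independent of the loss

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sparse recovery; Limited shrinkage thresholding operator; ADMM; Restricted isometry property; Global minimizer

## Abstract

We study the minimization of $f(Ax+b)$ over $s$-sparse vectors. Li and Wang combined ADMM with limited shrinkage thresholding (LST) operators. For a large penalty they stated convergence to a stationary point, with a linear rate only down to an error floor. We obtain global guarantees by using a small penalty, a damped multiplier step and one thresholding step per iteration.

Suppose that $\delta_{3s}<1/2$ and that $f$ has a quadratic minorant of curvature $\mu$ touching it at the target; $f$ may be nonconvex or nonsmooth. Suppose also that the target has $s$ nonzero entries and is stationary on its support, and that its smallest entry is large compared with the gradient divided by $\mu$ and with the thresholds of an unbiased, shrinking LST operator. Then the iterates converge from every starting point to the unique global minimizer. If $f$ is $L_f$-smooth, accuracy $\varepsilon$ is reached in $O((L_f/\mu)\log(1/\varepsilon))$ iterations. All iterates are $s$-sparse, and neither the isometry condition nor the sparsity level depends on $L_f/\mu$.

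Without the conditions on the target's entries, we bound the mean squared error for every LST operator. For noiseless problems and coercive losses with a unique minimizer, under the same conditions on $A$ and the operator, a small and geometrically decreasing penalty gives linear convergence for every Kurdyka–Łojasiewicz exponent.

## 1. Introduction

Compressed sensing [1,2] recovers a sparse signal from few linear measurements. When the sparsity level $s$ is known, the basic model is

$$\min_x\|Ax-b\|^2\quad\text{s.t.}\quad\|x\|_0\le s,\tag{1}$$

where $A\in\mathbb R^{m\times n}$. Iterative hard thresholding (IHT) [3] and hard thresholding pursuit [4] recover the signal under the restricted isometry property (RIP). The condition $\delta_{3s}<(\sqrt5-1)/2$ suffices for IHT [5], and sharp conditions are known for $\ell_1$ minimization [6]. Hu, Hu and Yang [7] introduced limited shrinkage thresholding (LST) operators, a class containing the proximal maps of SCAD [8] and MCP [9]. They proved approximate recovery when such an operator is followed by truncation.

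Other data models lead to a general loss $f$:

$$\min_x F(x):=f(Ax+b)\quad\text{s.t.}\quad\|x\|_0\le s.\tag{2}$$

If $f$ is $\mu$-strongly convex and $L_f$-smooth, the restricted condition number of $F$ can be of order $L_f/\mu$ even when $A$ is an isometry. Global guarantees for greedy and thresholded gradient methods either bound this number by an absolute constant [10,11], or enlarge the sparsity level by its square [12] or its first power [13,14]. For approximating the best sparse objective value on general instances, the first power is optimal under a small-set expansion hypothesis [15].

Two approaches avoid this dependence by changing the problem. Dual IHT [16] needs a ridge term that makes the objective strongly convex on all of $\mathbb R^n$. Regularized estimators [17] give up the constraint $\|x\|_0\le s$.

The alternating direction method of multipliers (ADMM) separates $f$ from $A$ by writing (2) as

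$$\min_{x,y} f(y)\quad\text{s.t.}\quad\|x\|_0\le s,\quad y=Ax+b.\tag{3}$$

The general nonconvex theory [18–20] takes a large penalty and proves convergence to stationary points, using the Kurdyka–Łojasiewicz (KŁ) property. Barber and Sidky [21] obtain bounds for averaged iterates under restricted strong convexity. Their functions are sums of a convex and a differentiable part, which excludes the sparsity constraint.

Li and Wang [22] applied ADMM to (3), solving the $x$-subproblem by an inner loop of truncated LST steps. For smooth coercive $f$ and a penalty $\rho>3L_f$, their Theorems 2 and 3 state that cluster points are stationary and give three rates for the augmented Lagrangian. Convergence is finite for KŁ exponent $\theta=0$, linear down to a floor proportional to the threshold for $\theta\le1/2$, and sublinear for $\theta>1/2$. Such a theorem cannot be upgraded to global optimality while $\rho$ stays large (Example 1).

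We work with a penalty of order $\mu$ instead. Our contributions are as follows.

1. Let $\delta_{3s}<1/2$ and let $f$ have a touching quadratic minorant. If a stationary point is well separated from zero and the LST operator is unbiased, shrinking and has a small threshold, a single-loop ADMM converges from every start to that point, which is the unique global minimizer. For smooth $f$ the rate is linear and explicit, with no floor (Theorem 4). To our knowledge, this is the first such guarantee for (2) with $s$-sparse iterates and an isometry condition independent of $L_f/\mu$.
2. Under a general parameter condition, we prove exact convergence to a well-separated stationary point for biased operators too (Theorems 2 and 3). Without separation, we give an error bound for all LST operators (Theorem 1). Theorems 1 and 2 need no smoothness, convexity or KŁ property.
3. In the noiseless case, for a coercive loss with a unique minimizer, a small decreasing penalty replaces the sublinear rate by a linear one (Theorem 5).
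4. Two examples show that the penalty must be small for global convergence, and that exact convergence requires some restriction on the operator.

Our hypotheses are not implied by those of [22]: we require less regularity of $f$, but we add a growth condition and a separation condition. We do not claim that the constant $1/2$ is optimal. For least squares, better constants are known [5,6].

Several ideas come from earlier work. The inequality for hard thresholding is due to Liu and Barber [13]. Separation conditions of our type appear in [11,16]. Relaxed splitting for strongly plus weakly convex sums is studied in [23,24], and the augmented term is used as a source of curvature in [21]. Our Lyapunov function has a cross term of the kind used in [25]. No result of [22] is used.

Section 2 contains preliminaries and Section 3 treats optimality conditions. Section 4 presents and analyzes the algorithm. Section 5 gives the examples and Section 6 concludes.

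## 2. Some preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|\xi\|_{(j)}$ for the Euclidean norm of the $j$ largest entries of $\xi$ in modulus. The set $\mathbb H_s(q)$ consists of the vectors obtained by keeping $s$ largest entries of $q$ in modulus and setting the others to zero. A function is $L_f$-smooth if its gradient is $L_f$-Lipschitz on $\mathbb R^m$.

Throughout, $x^*\ne0$ is a reference vector with support $S^*$, and $s^*=|S^*|\le s$. We put

$$y^*=Ax^*+b,\qquad x_{\min}=\min_{i\in S^*}|x_i^*|,\qquad\gamma_0=\tfrac12\sqrt{s^*/s}.$$

**Definition 1** (see [7]). A map $\mathbb{LT}:\mathbb R\to\mathbb R$ is an *LST operator* with threshold $\kappa\ge0$ if

$$\mathbb{LT}(w)=0\ \text{ for }|w|\le\kappa,\qquad|\mathbb{LT}(w)-w|\le\kappa\ \text{ for all }w.\tag{4}$$

It acts on vectors entrywise, and we write $\operatorname{sh}(w)=w-\mathbb{LT}(w)$.

By (4), a nonzero value $\mathbb{LT}(w)$ has the sign of $w$. The choice $\kappa=0$ gives the identity.

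**Definition 2.** An LST operator is *shrinking* if $|\mathbb{LT}(w)|\le|w|$ for all $w$. It is *unbiased beyond* $R$ if $\mathbb{LT}(w)=w$ for $|w|\ge R$. Its *tail slope* $\ell(R)\in[0,\infty]$ is the least constant such that

$$|\operatorname{sh}(w)-\operatorname{sh}(w')|\le\ell(R)\,|\mathbb{LT}(w)-\mathbb{LT}(w')|$$

whenever $\mathbb{LT}(w)$ and $\mathbb{LT}(w')$ have the same sign and modulus at least $R$.

A shrinking operator that is unbiased beyond $R$ has $\ell(R)=0$. Table 1 lists common shrinking operators. Its last two rows follow from the identity $\operatorname{sh}(w)=\lambda\phi'(\mathbb{LT}(w))$, valid at nonzero values of the proximal map of $\lambda\phi$.

**Table 1.** Tail slopes of common LST operators.

| Operator | Tail slope | Unbiased |
|---|---|---|
| Hard thresholding | $0$ | beyond any $R>\kappa$ |
| SCAD or MCP, parameter $a_0$ | $0$ for $R\ge a_0\kappa$ | beyond $a_0\kappa$ |
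| Soft thresholding | $0$ | no |
| $\ell_p$, $0<p<1$ | at most $\lambda p(1-p)R^{p-2}$ | no |
| Log-sum, $\lambda\le\epsilon^2$ | at most $\lambda/(\epsilon+R)^2$ | no |

**Definition 3.** The restricted isometry constant $\delta_j$ is the least $\delta\ge0$ such that

$$(1-\delta)\|h\|^2\le\|Ah\|^2\le(1+\delta)\|h\|^2\quad\text{whenever }\|h\|_0\le j.\tag{5}$$

**Assumption 1.** The function $f:\mathbb R^m\to(-\infty,\infty]$ is lower semicontinuous and finite at $y^*$. There are $g^*\in\mathbb R^m$, $\mu>0$ and $\eta\ge0$ such that

$$f(y)\ge f(y^*)+\langle g^*,y-y^*\rangle+\frac\mu2\|y-y^*\|^2-\eta\quad\text{for all }y.\tag{6}$$

**Remark 1.** Every closed $\mu$-strongly convex function satisfies (6) with $\eta=0$ and any $g^*\in\partial f(y^*)$. This allows nonsmooth terms and convex constraints. The case $\eta=0$ also includes functions with many local minima, such as $\sum_i(y_i^2+10\sin^2y_i)$ when $y^*$ is near $0$. Any function bounded below by a coercive quadratic satisfies (6) with some $\eta$. If $f$ is $L_f$-smooth, (6) forces $L_f\ge\mu$.

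Part (1) of the next lemma is due to [13]; we include the proof.

**Lemma 1.** *Let $x$ be $s$-sparse with support $S$, and let $h=x-x^*$.*

*(1) If $x\in\mathbb H_s(q)$, then*

$$\langle q-x,h\rangle\ge-\gamma_0\|h\|^2.\tag{7}$$

*(2) If $s^*=s$, then*

$$\|x_{S\setminus S^*}\|_1\le\frac{\|h\|^2}{2x_{\min}}.\tag{8}$$

**Proof.** Let $j=|S^*\setminus S|$. We use $\|h_{S\setminus S^*}\|\,\|h_{S^*\setminus S}\|\le\|h\|^2/2$ in both parts.

(1) The left side vanishes if $x=q$ or $j=0$. Otherwise $|S\setminus S^*|=s-s^*+j$, and every nonzero entry of $x$ has modulus at least $\|q-x\|_\infty$. Since $q-x$ vanishes on $S$,

$$|\langle q-x,h\rangle|\le\|q-x\|_\infty\sqrt j\,\|h_{S^*\setminus S}\|\le\sqrt{\frac j{s-s^*+j}}\,\|h_{S\setminus S^*}\|\,\|h_{S^*\setminus S}\|.$$

The fraction is at most $s^*/s$ because $j\le s^*$.

(2) Here $|S\setminus S^*|\le j$, so $\|x_{S\setminus S^*}\|_1\le\sqrt j\,\|h_{S\setminus S^*}\|$. Also $\sqrt j\,x_{\min}\le\|h_{S^*\setminus S}\|$. □

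## 3. Optimality conditions

The augmented Lagrangian of (3) is

$$L_\rho(x,y,z)=f(y)-\langle z,Ax+b-y\rangle+\frac\rho2\|Ax+b-y\|^2.\tag{9}$$

For differentiable $f$, the following notion is that of [22, Definition 9].

**Definition 4.** The pair $(x^*,y^*)$ is *LTP-stationary*, with step $\beta>0$ and multiplier $z^*=-g^*$, if $g^*$ is a regular subgradient of $f$ at $y^*$ and

$$x^*\in\mathbb H_s\big(\mathbb{LT}(x^*-\beta A^Tg^*)\big).\tag{10}$$

The vector $g^*$ in (6) is a regular subgradient when $\eta=0$. For differentiable $f$ we then have $A^Tg^*=\nabla F(x^*)$.

**Proposition 1.** *Let Assumption 1 hold with $\eta=0$, and let $s^*=s$. If $(A^Tg^*)_{S^*}=0$ and $\|A^Tg^*\|_\infty<\mu(1-\delta_{2s})x_{\min}$, then $x^*$ is the unique global minimizer of (2).*

**Proof.** For $s$-sparse $x\ne x^*$ and $h=x-x^*$, inequalities (5), (6) and (8) give

$$F(x)-F(x^*)\ge\frac12\Big(\mu(1-\delta_{2s})-\frac{\|A^Tg^*\|_\infty}{x_{\min}}\Big)\|h\|^2>0.\qquad\square$$

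Our analysis uses the thresholding step through a single inequality. For a fixed $\xi\in\mathbb R^n$, we seek $\gamma>0$ and $\epsilon\ge0$ such that

$$\langle w-x-\xi,\;x-x^*\rangle\ge-\gamma\|x-x^*\|^2-\epsilon\quad\text{for all }w\in\mathbb R^n,\ x\in\mathbb H_s(\mathbb{LT}(w)).\tag{11}$$

With $h=x-x^*$, Lemma 1(1) applied to $q=\mathbb{LT}(w)$ gives

$$\langle w-x-\xi,h\rangle\ge-\gamma_0\|h\|^2+\sum_i(\operatorname{sh}(w_i)-\xi_i)h_i.\tag{12}$$

**Lemma 2.** *For every LST operator, every $\xi$ and every $\gamma>\gamma_0$, inequality (11) holds with*

$$\epsilon=\frac{\big(\sqrt{2s}\,\kappa+\|\xi\|_{(2s)}\big)^2}{4(\gamma-\gamma_0)}.$$

**Proof.** Since $h$ is $2s$-sparse, the sum in (12) is at least $-(\sqrt{2s}\,\kappa+\|\xi\|_{(2s)})\|h\|$. Apply Young's inequality. □

At a well-separated stationary point we can take $\epsilon=0$. This is what removes the error floor.

**Lemma 3.** *Let $\mathbb{LT}$ be shrinking, and suppose that $\mathbb{LT}(x_i^*+\xi_i)=x_i^*$ for $i\in S^*$. Put*

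$$\zeta=\max_{i\notin S^*}|\xi_i|,\qquad\omega=\max\{\ell(x_{\min}/2),\,4\kappa/x_{\min}\}.$$

*Then (11) holds with $\epsilon=0$ for all $\gamma\ge\gamma^*$, in each of the following cases:*

$$\begin{aligned}&\text{(a) }s^*=s,&&\gamma^*=\tfrac12+\omega+\zeta/(2x_{\min});\\&\text{(b) }\kappa>0\text{ and }\zeta\le\kappa,&&\gamma^*=\gamma_0+\max\{\omega,\zeta/\kappa\}.\end{aligned}\tag{13}$$

**Proof.** Let $S$ be the support of $x$. We estimate the sum in (12), whose terms vanish outside $S\cup S^*$.

Let $i\in S^*$, so that $\xi_i=\operatorname{sh}(x_i^*+\xi_i)$. If $x_i$ has the sign of $x_i^*$ and $|x_i|\ge x_{\min}/2$, then $x_i=\mathbb{LT}(w_i)$, and hence $|\operatorname{sh}(w_i)-\xi_i|\le\ell(x_{\min}/2)|h_i|$. Otherwise $|h_i|\ge x_{\min}/2$, and $|\operatorname{sh}(w_i)-\xi_i|\le2\kappa\le4\kappa|h_i|/x_{\min}$. Either way, the $i$th term is at least $-\omega h_i^2$.

Let $i\in S\setminus S^*$. Then $h_i=x_i=\mathbb{LT}(w_i)\ne0$ and $|w_i|>\kappa$. Since the operator is shrinking,

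$$(\operatorname{sh}(w_i)-\xi_i)h_i\ge\big(\max\{\kappa-|x_i|,0\}-\zeta\big)|x_i|.$$

In case (a), these terms sum to at least $-\zeta\|h\|^2/(2x_{\min})$ by (8). In case (b), $\max\{\kappa-|x_i|,0\}\ge(\zeta/\kappa)(\kappa-|x_i|)$, so each term is at least $-(\zeta/\kappa)h_i^2$. □

## 4. Damped limited shrinkage thresholding ADMM algorithm

### 4.1. Algorithm description

We use the scaled multiplier $v=-z/\rho$.

**Algorithm 1** (damped ILSTAT-ADMM).

*Input:* a sparsity level $s$, an LST operator, a penalty $\rho>0$, a step $\tau>0$, a damping factor $\sigma\in(0,1]$, an $s$-sparse vector $x^0$ and any $v^0\in\mathbb R^m$.

For $k=0,1,2,\dots$:

*Step 1.* Choose

$$y^k\in\arg\min_y\Big\{f(y)+\frac\rho2\|Ax^k+b+v^k-y\|^2\Big\}.\tag{14}$$

*Step 2.* Set

$$r^k=Ax^k+b-y^k,\qquad v^{k+1}=v^k+\sigma r^k.\tag{15}$$

*Step 3.* Choose

$$x^{k+1}\in\mathbb H_s(\mathbb{LT}(w^k)),\qquad w^k=x^k-\tau A^T(r^k+v^{k+1}).\tag{16}$$

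Assumption 1 guarantees a minimizer in (14). All results hold however ties are broken. An iteration costs one proximal step of $f$ and one product with each of $A$ and $A^T$. For $\sigma=1$, this is Algorithm 1 of [22] with one inner step, with the cycle started at the $y$-update.

### 4.2. Convergence analysis

In Lemmas 4–7 and Theorems 1–3, Assumption 1 holds and $0<\rho<\mu$. Define

$$\chi=\frac{2-\sigma}{2+\sigma},\qquad a=\frac{\mu-\rho}{2\rho},\qquad\alpha=\frac{a\chi}{a+\chi}(1-\delta_{3s}).\tag{17}$$

We also assume there that, for some $\gamma>0$ and $\vartheta\in(0,1)$,

$$\tau(1+\delta_{2s})\le(1-\vartheta)\chi(2-\gamma),\qquad\gamma\le(1-\vartheta)\tau\alpha.\tag{18}$$

Condition (18) does not involve $L_f$. By taking $\sigma$ and $\rho/\mu$ small, it can be met whenever $\gamma(1+\delta_{2s})<(2-\gamma)(1-\delta_{3s})$. For $\gamma$ near $1/2$, this holds if $\delta_{3s}<1/2$.

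From now on $v^*=g^*/\rho$ and $\xi=-\tau A^Tv^*$. We use the errors

$$h^k=x^k-x^*,\qquad e^k=y^k-y^*,\qquad u^k=v^k-v^*,$$

which satisfy $r^k=Ah^k-e^k$. We also put

$$G^k=u^k+r^k,\qquad\bar h^k=\tfrac12(h^k+h^{k+1}),\qquad\Delta^k=h^{k+1}-h^k,\qquad d^k=A\bar h^k-e^k.$$

The vectors $h^k$ and $\Delta^k$ are $2s$-sparse, and $\bar h^k$ is $3s$-sparse. Finally, let $\Psi_k=\langle G^k,e^k\rangle+\eta/\rho$ and

$$\begin{aligned}E_k&=\frac{\|u^k\|^2}{2\sigma}+\langle u^k,Ah^k\rangle+\frac{1-\gamma}{2\tau}\|h^k\|^2,\\D_k&=\Psi_k+\chi\|d^k\|^2+\frac{2-\gamma}{4\tau}\|\Delta^k\|^2.\end{aligned}\tag{19}$$

**Lemma 4.** *We have $\Psi_k\ge a\|e^k\|^2$. If $f$ is $L_f$-smooth, then also*

$$\|G^k\|^2\le\Lambda\Psi_k,\qquad\Lambda=\frac{2L_f\mu}{\rho(\mu-\rho)}.$$

**Proof.** Let $\varphi(y)=f(y)-f(y^*)-\langle g^*,y-y^*\rangle+\eta$. By (6), $\varphi(y)\ge\frac\mu2\|y-y^*\|^2$. Comparing $y^k$ with $y^*$ in (14) gives

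$$f(y^k)-f(y^*)\le\rho\langle r^k+v^k,e^k\rangle+\frac\rho2\|e^k\|^2.$$

Hence

$$\rho\Psi_k\ge\varphi(y^k)-\frac\rho2\|e^k\|^2\ge\Big(1-\frac\rho\mu\Big)\varphi(y^k),\tag{20}$$

which proves the first claim.

If $f$ is smooth, (14) gives $\nabla\varphi(y^k)=\rho G^k$. A nonnegative $L_f$-smooth function satisfies $\|\nabla\varphi\|^2\le2L_f\varphi$. Combining this with (20) proves the second claim. □

**Lemma 5.** *We have $\gamma<1$, and $\varrho:=\big(\sigma\tau(1+\delta_{2s})/(1-\gamma)\big)^{1/2}<1$. With $N_k=\frac1{2\sigma}\|u^k\|^2+\frac{1-\gamma}{2\tau}\|h^k\|^2$,*

$$(1-\varrho)N_k\le E_k\le2N_k,\qquad\alpha\|\bar h^k\|^2\le\Psi_k+\chi\|d^k\|^2,\qquad\|h^k\|^2\le\frac{2\tau}\gamma D_k.\tag{21}$$

**Proof.** By (18),

$$\gamma<\tau\alpha<\tau\chi(1+\delta_{2s})<\chi^2(2-\gamma).$$

Thus $\gamma<1$ and $(1-\gamma)/(2-\gamma)>(1-\chi^2)/2$. Since $\sigma=2(1-\chi)/(1+\chi)$ and $4\chi\le(1+\chi)^2$, we have $\sigma\chi\le(1-\chi^2)/2$. Therefore

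$$\sigma\tau(1+\delta_{2s})<\sigma\chi(2-\gamma)<1-\gamma.$$

So $\varrho<1$, and the first bound follows from $|\langle u^k,Ah^k\rangle|\le\varrho N_k$.

By Lemma 4, minimization over $e^k$, and (5),

$$\Psi_k+\chi\|d^k\|^2\ge a\|e^k\|^2+\chi\|A\bar h^k-e^k\|^2\ge\frac{a\chi}{a+\chi}\|A\bar h^k\|^2\ge\alpha\|\bar h^k\|^2.$$

The last bound follows from $\|h^k\|^2\le2\|\bar h^k\|^2+\frac12\|\Delta^k\|^2$, together with $\gamma\le\tau\alpha$ and $\gamma\le2-\gamma$. □

The next lemma is the central estimate.

**Lemma 6.** *If (11) holds with the constants $\gamma$ and $\epsilon$, then*

$$E_{k+1}\le E_k-\vartheta D_k+\bar\epsilon,\qquad\bar\epsilon=\frac\epsilon\tau+\frac\eta\rho.\tag{22}$$

**Proof.** We drop the index $k$ and mark the index $k+1$ by a plus sign. By (16),

$$w-x^+-\xi=-\Delta-\tau A^T(r+u^+).$$

So (11) becomes

$$\langle r+u^+,Ah^+\rangle+\frac1\tau\big(\langle\Delta,h^+\rangle-\gamma\|h^+\|^2\big)\le\frac\epsilon\tau.\tag{23}$$

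Expanding squares gives

$$\langle\Delta,h^+\rangle-\gamma\|h^+\|^2=\frac{1-\gamma}2\big(\|h^+\|^2-\|h\|^2\big)+\frac{2-\gamma}4\|\Delta\|^2-\gamma\|\bar h\|^2.$$

Since $Ah=r+e$ and $u=G-r$, we have $\langle u,Ah\rangle=\langle u,r\rangle+\langle G,e\rangle-\langle r,e\rangle$. Hence

$$\langle r+u^+,Ah^+\rangle=\langle u^+,Ah^+\rangle-\langle u,Ah\rangle+\langle u,r\rangle+\langle G,e\rangle+\langle r,Ah^+-e\rangle.$$

Put $q=A\Delta/2$. Then $r=d-q$ and $Ah^+-e=d+q$. Using also $u^+=u+\sigma r$, we get

$$\langle r,Ah^+-e\rangle=\|d\|^2-\|q\|^2,\qquad\langle u,r\rangle=\frac{\|u^+\|^2-\|u\|^2}{2\sigma}-\frac\sigma2\|d-q\|^2.$$

Young's inequality gives $\|d-q\|^2\le(1+\chi)(\|d\|^2+\|q\|^2/\chi)$. As $\sigma/2=(1-\chi)/(1+\chi)$, it follows that

$$\|d\|^2-\|q\|^2-\frac\sigma2\|d-q\|^2\ge\chi\|d\|^2-\frac{\|q\|^2}\chi.$$

Substitute these relations in (23) and add $\eta/\rho$ to both sides. This yields

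$$E^+-E+D\le\frac{\|A\Delta\|^2}{4\chi}+\frac\gamma\tau\|\bar h\|^2+\bar\epsilon.\tag{24}$$

By (5) and (18), the first term on the right is at most $(1-\vartheta)\frac{2-\gamma}{4\tau}\|\Delta\|^2$. By (18) and (21), the second is at most $(1-\vartheta)(\Psi+\chi\|d\|^2)$. Their sum is at most $(1-\vartheta)D$. □

**Theorem 1.** *Let $\mathbb{LT}$ be any LST operator, and let (18) hold with $\gamma>\gamma_0$. Take $\epsilon$ from Lemma 2 and $\bar\epsilon$ from (22). For every starting point and all $J\ge0$, $K\ge1$,*

$$\frac1K\sum_{k=J}^{J+K-1}\|x^k-x^*\|^2\le\frac{2\tau}{\gamma\vartheta}\Big(\frac{E_J}K+\bar\epsilon\Big).\tag{25}$$

**Proof.** Sum (22), and use $E_{J+K}\ge0$ and the last bound in (21). □

Applying $\mathbb H_s$ to the average of these iterates gives an $s$-sparse estimate. Its squared error is at most four times the right side of (25).

**Theorem 2.** *Let $\eta=0$ and let $\mathbb{LT}$ be shrinking. Let $(x^*,y^*)$ be LTP-stationary with step $\tau/\rho$ and multiplier $-g^*$. Suppose that case (a) or (b) of (13) applies and that (18) holds with $\gamma\ge\gamma^*$. Then, for every starting point,*

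$$\sum_{k=0}^\infty\|x^k-x^*\|^2\le\frac{2\tau E_0}{\gamma\vartheta},$$

*the whole sequence $(x^k,y^k)$ converges to $(x^*,y^*)$, and $v^k$ is bounded. The support of $x^k$ contains $S^*$ for all but at most $2\tau E_0/(\gamma\vartheta x_{\min}^2)$ indices $k$.*

**Proof.** By (10), $\mathbb{LT}(x_i^*+\xi_i)=x_i^*$ on $S^*$. Lemmas 3 and 6 therefore give $E_{k+1}\le E_k-\vartheta D_k$. Hence $E_k\le E_0$ and $\sum_kD_k\le E_0/\vartheta$.

The first three claims follow from (21) and $a\|e^k\|^2\le D_k$. If the support of $x^k$ misses an index of $S^*$, then $\|h^k\|\ge x_{\min}$. This proves the last claim. □

**Remark 2.** Theorem 2 applies to the undamped update $\sigma=1$ of [22] when the sparsity level is enlarged by an absolute factor. Let $\delta_{3s}\le1/5$ and $s\ge25s^*$, and take $\tau=1/2$ and $\rho=\mu/21$. Then $\chi=1/3$ and $a=10$, and (18) holds with $\gamma=1/8$ and $\vartheta=1/32$. Since $\gamma_0\le1/10$, case (b) applies whenever $\kappa>0$ and $\max\{\omega,\zeta/\kappa\}\le1/40$.

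### 4.3. Convergence rate analysis

**Lemma 7.** *If $f$ is $L_f$-smooth, then $E_k\le MD_k$, where*

$$M=\frac{\Lambda+\chi+\chi^{-1}}\sigma+\frac{2(1-\gamma)}\gamma.\tag{26}$$

**Proof.** We have $r^k=d^k-A\Delta^k/2$. The Cauchy–Schwarz inequality and (18) give

$$\|r^k\|^2\le(\chi+\chi^{-1})\Big(\chi\|d^k\|^2+\frac{\|A\Delta^k\|^2}{4\chi}\Big)\le(\chi+\chi^{-1})(D_k-\Psi_k).\tag{27}$$

Since $u^k=G^k-r^k$, Lemma 4 and a second use of Cauchy–Schwarz give $\|u^k\|^2\le(\Lambda+\chi+\chi^{-1})D_k$. Now apply $E_k\le2N_k$ and the last bound in (21). □

**Theorem 3.**

*(1) In the setting of Theorem 2, let $f$ be $L_f$-smooth. Then, for all $k\ge0$,*

$$\|x^k-x^*\|^2\le\frac{2\tau E_0}{\gamma\vartheta}\Big(1-\frac\vartheta M\Big)^k.$$

*Moreover, $y^k$, $z^k=-\rho v^k$ and $L_\rho(x^k,y^k,z^k)$ converge R-linearly to $y^*$, $-g^*$ and $F(x^*)$.*

*(2) In the setting of Theorem 2, suppose only that $f$ is differentiable near $y^*$, with $\|\nabla f(y)-g^*\|\le H\|y-y^*\|^p$ there. Then $x^k$ converges R-linearly if $p=1$, and $\|x^k-x^*\|^2=O(k^{-p/(1-p)})$ if $0<p<1$.*

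*(3) In the setting of Theorem 1, let $f$ be $L_f$-smooth. For $K\ge M/\vartheta$,*

$$\frac1K\sum_{k=K}^{2K-1}\|x^k-x^*\|^2\le\frac{2\tau}{\gamma\vartheta}\Big[\Big(1-\frac\vartheta M\Big)^KE_0+2\bar\epsilon\Big].$$

**Proof.** For smooth $f$, Lemmas 6 and 7 give $E_{k+1}\le(1-\vartheta/M)E_k+\bar\epsilon$. Hence

$$E_k\le(1-\vartheta/M)^kE_0+M\bar\epsilon/\vartheta.$$

Part (3) follows from (25) with $J=K$.

In part (1), $\bar\epsilon=0$ and $D_k\le E_k/\vartheta$. By (21) and Lemma 4, the errors $h^k$, $e^k$ and $u^k$ decay as claimed. The statement about $L_\rho$ follows because $L_\rho$ is locally Lipschitz.

In part (2), $\rho G^k=\nabla f(y^k)-g^*$ for large $k$, so $\|G^k\|^2\le(H/\rho)^2(D_k/a)^p$. The bound (27) does not use smoothness. Together with (21) and $D_k\to0$, these give $E_k\le CD_k^p$ for large $k$. Thus

$$E_{k+1}\le E_k-cE_k^{1/p}$$

for some $c>0$ and all large $k$. This is a linear rate if $p=1$. If $p<1$, put $\beta=1/p-1$. Convexity of $E\mapsto E^{-\beta}$ gives $E_{k+1}^{-\beta}\ge E_k^{-\beta}+\beta c$ as long as $E_{k+1}>0$. Hence $E_k=O(k^{-1/\beta})$, and (21) completes the proof. □

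We can now state the main result with explicit parameters.

**Theorem 4.** *Let Assumption 1 hold, and let $\delta_{3s}\le\frac12-t$ with $0<t\le\frac12$. Run Algorithm 1 from any starting point with*

$$\tau=1,\qquad\sigma=t/4,\qquad\rho=t\mu/9,\tag{28}$$

*and define $E_0$ by (19) with $\gamma=\frac12+\frac t4$.*

*(1) For every LST operator and every $K\ge1$,*

$$\frac1K\sum_{k=0}^{K-1}\|x^k-x^*\|^2\le\frac{16E_0}{tK}+\frac{16}{t^2}\bigg[\Big(\sqrt{2s}\,\kappa+\frac{9\|A^Tg^*\|_{(2s)}}{t\mu}\Big)^2+\frac{9\eta}\mu\bigg].$$

*(2) Let $\eta=0$, $s^*=s$ and $(A^Tg^*)_{S^*}=0$. Let $\mathbb{LT}$ be shrinking and unbiased beyond $x_{\min}/2$, and suppose that*

$$\|A^Tg^*\|_\infty\le\frac{t^2\mu\,x_{\min}}{36},\qquad\kappa\le\frac{t\,x_{\min}}{32}.\tag{29}$$

*Then $x^*$ is the unique global minimizer of (2), and $x^k\to x^*$. The support of $x^k$ differs from $S^*$ for at most $16E_0/(tx_{\min}^2)$ indices $k$.*

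*(3) If, in addition to the hypotheses of (2), $f$ is $L_f$-smooth, then*

$$\|x^k-x^*\|^2\le\frac{16E_0}t\Big(1-\frac{t^3\mu}{324L_f}\Big)^k\quad\text{for all }k\ge0.$$

**Proof.** We first verify (18) with $\vartheta=t/4$. Since $\chi\ge1-t/4$, we have $\chi(2-\gamma)\ge\frac32-\frac{5t}8$. Therefore

$$\frac{1+\delta_{2s}}{\chi(2-\gamma)}\le\frac{3/2-t}{3/2-5t/8}\le1-\frac t4.$$

Next, $1/\chi\le1+4t/15$ and $1/a=2t/(9-t)\le4t/17$. Hence

$$\frac\gamma\alpha\le\frac{(1+t/2)(1+0.51t)}{1+2t}\le\frac{1+1.14t}{1+2t}\le1-\frac t4.$$

So (18) holds. Note also that $2\tau/(\gamma\vartheta)\le16/t$.

(1) Apply Theorem 1 with $J=0$, using $\gamma-\gamma_0\ge t/4$ and $\xi=-9A^Tg^*/(t\mu)$.

(2) Proposition 1 gives global optimality. We have $\xi_{S^*}=0$, and (29) gives $\zeta\le tx_{\min}/4<x_{\min}$. Thus (10) holds with step $\tau/\rho$. Moreover $\ell(x_{\min}/2)=0$, so $\omega\le t/8$. In case (a) of (13) we obtain $\gamma^*\le\frac12+\frac t8+\frac t8=\gamma$, and Theorem 2 applies.

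(3) Here $\Lambda\le19.1L_f/(t\mu)$ and $\chi+\chi^{-1}\le2.02$. Using $L_f\ge\mu$ and $t\le1/2$, we get

$$M\le\frac4t\Big(\frac{19.1L_f}{t\mu}+2.02\Big)+2\le\frac{81L_f}{t^2\mu}.$$

Apply Theorem 3(1). □

**Remark 3.** The smoothness constant appears only in the rate. It does not enter the parameters, the isometry condition, the separation condition, the error bound, or the number of iterations with a wrong support. The hypotheses allow $g^*\ne0$, so the data may be noisy and $y^*$ need not minimize $f$.

We finally consider flat losses, for which [22, Theorem 3(3)] gives a sublinear rate. Suppose that

$$f(y)\ge f(y^*)+c\min\{\|y-y^*\|^p,1\}\quad\text{for all }y,\tag{30}$$

with $c,p>0$. At a minimizer, a KŁ inequality with exponent $\theta\in[0,1)$ implies local growth of order $1/(1-\theta)$ in the distance to the set of minimizers [26]. Hence (30) holds with $p=1/(1-\theta)$ for every coercive, lower semicontinuous $f$ whose only minimizer is $y^*$ and which has KŁ exponent $\theta$ there. This is the noiseless case, in which one could also minimize $f$ first. The next theorem shows that the single loop needs no such preliminary stage.

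**Theorem 5.** *Let $f$ be lower semicontinuous, finite at $y^*$, and satisfy (30). Let $s^*=s$ and $\delta_{3s}\le\frac12-t$ with $0<t\le\frac12$. Let $\mathbb{LT}$ be shrinking and unbiased beyond $x_{\min}/2$, with $\kappa\le tx_{\min}/32$.*

*Run Algorithm 1 with $\tau=1$ and $\sigma=t/4$, replacing $\rho$ in (14) by $\rho_k=\rho_0\beta^k$, where $0<\beta<1$. For every $(x^0,v^0)$ and all sufficiently small $\rho_0>0$, the sequence $x^k$ converges R-linearly to $x^*$.*

**Proof.** Take $g^*=0$, $\gamma=\frac12+\frac t4$ and $\vartheta=\frac t4$. At iteration $k$, put $\mu_k=9\rho_k/t$ and $\eta_k=\frac12\mu_k\|e^k\|^2$. Then (6) holds at the point $y=y^k$, since $f(y^k)\ge f(y^*)$.

The first claim of Lemma 4, and Lemmas 5 and 6, use (6) only at this point. The constants (17) do not depend on $k$. As in the proof of Theorem 4, condition (18) holds, and (11) holds with $\epsilon=0$. Therefore

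$$E_{k+1}\le E_k-\vartheta D_k+\frac9{2t}\|e^k\|^2.\tag{31}$$

By Lemma 5, $\|Ah^k+u^k\|^2\le2C_0E_k$ for a constant $C_0$ independent of $k$ and $\rho_0$. Comparing $y^k$ with $y^*$ in (14) gives

$$c\min\{\|e^k\|^p,1\}\le C_0\rho_kE_k.$$

Let $\bar E=E_0+1$, and take $\rho_0$ so small that

$$C_0\rho_0\bar E<c,\qquad\frac9{2t}\sum_{k\ge0}\big(C_0\rho_k\bar E/c\big)^{2/p}\le1.$$

Induction with (31) shows that $E_k\le\bar E$ and $\|e^k\|\le(C_0\rho_k\bar E/c)^{1/p}$ for all $k$. So $e^k$ decays geometrically, $\sum_kD_k<\infty$, and $h^k\to0$.

For large $k$, the support of $x^k$ is thus $S^*$, and its nonzero entries exceed $x_{\min}/2$ in modulus. Since the operator is shrinking and unbiased beyond this level, $x^{k+1}=w^k$ on $S^*$. Put $B=A_{S^*}^TA_{S^*}$ and $\pi^k=A_{S^*}^Tu^k$. Then

$$\begin{pmatrix}h^{k+1}_{S^*}\\\pi^{k+1}\end{pmatrix}=\begin{pmatrix}I-(1+\sigma)B&-I\\\sigma B&I\end{pmatrix}\begin{pmatrix}h^k_{S^*}\\\pi^k\end{pmatrix}+O(\|e^k\|).$$

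Each eigenvalue $\lambda\in(1/2,3/2)$ of $B$ gives a $2\times2$ block with determinant $1-\lambda$ and trace $2-(1+\sigma)\lambda$. Since $0<\sigma\le1/8$, we have $|1-\lambda|<1$ and $|2-(1+\sigma)\lambda|<2-\lambda$. By the Schur–Cohn criterion, the matrix has spectral radius less than one. The forcing term decays geometrically, and hence so does $h^k$. □

## 5. Examples

This section gives exact examples; we report no numerical experiments.

### 5.1. The penalty and the conditioning of the loss

**Example 1.** Let $A=I_2$, $s=1$, $b=(-1,0)$ and

$$f(y)=\tfrac12y_1^2+\tfrac K2(y_1+y_2)^2,\qquad K\ge2.$$

The global minimizer is $x^*=(1,0)$, with $g^*=0$. The strong convexity constant $\mu=\frac12(2K+1-\sqrt{4K^2+1})$ tends to $1/2$ as $K\to\infty$, while $L_f>2K$. Let $\mathbb{LT}$ be shrinking and unbiased beyond $1/2$, with $\kappa\le1/64$. Theorem 4 applies with $t=1/2$ and gives global linear convergence for every $K$.

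The point $x^\circ=(0,1)$ has $F(x^\circ)=1/2$ and $\nabla F(x^\circ)=(-1,0)$. It is an obstacle for two other methods.

*ADMM with a large penalty.* Start from $x^0=x^\circ$ and $v^0=(-1/\rho,0)$. Then $r^0=0$ and $w^0=(\tau/\rho,1)$. If $\rho>\tau$, the iteration never moves, whatever the damping or the number of inner steps. This covers the parameter range of [22], where $\rho>3L_f$ and, for this $A$, $\tau\le1$. It also shows that any rule $\rho/\tau=C\mu$ with $C>2$ fails for large $K$.

*Thresholded gradient descent.* Consider $x^{k+1}\in\mathbb H_1(\mathbb{LT}(x^k-\beta\nabla F(x^k)))$, which includes IHT. If $\beta<1$, then $x^\circ$ is a fixed point. If $\beta\ge1$, the error near $x^*$ is multiplied at each step by $1-\beta(K+1)\le-2$, so $x^*$ is repelling. Every constant step therefore either admits a spurious fixed point or makes the solution unstable.

The example also explains the form of (29). By (4) and (10), any fixed point of Algorithm 1 satisfies $\|A^Tg^*\|_\infty\le(\rho/\tau)(x_{\min}+\kappa)$. Since $\rho/\tau$ must be $O(\mu)$ to handle all losses, the first condition in (29) is necessary for this algorithm, up to a factor depending on $t$, when $\kappa\le x_{\min}$.

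### 5.2. The role of the operator

**Example 2.** Let $m=n=s=1$, $A=1$, $f(y)=y^2/2$ and $b=-c$. Take $\tau=\sigma=1$, any $\rho>1$ and any $\kappa>0$. With $\beta=\rho/(1+\rho)$, Algorithm 1 reduces to

$$v^{k+1}=y^k/\rho,\qquad y^{k+1}=\beta\Big(y^k-\operatorname{sh}\big(c+(1-1/\rho)y^k\big)\Big).$$

Here $w^k$ does not depend on the starting point of the inner loop, so further inner steps change nothing.

Put $p_1=-\beta\kappa/(1-\beta^2)$ and $p_0=\beta p_1$. Take $c$ so large that both points $w_j=c+(1-1/\rho)p_j$ exceed $\kappa$. Choose a continuous odd function $\operatorname{sh}$ that equals $w$ on $[0,\kappa]$, takes values in $[0,\kappa]$ on $[\kappa,\infty)$, and satisfies $\operatorname{sh}(w_0)=\kappa$ and $\operatorname{sh}(w_1)=0$. This defines a continuous, shrinking LST operator.

If $y^0=p_0$, then $y^k$ alternates between $p_0$ and $p_1$. For $k\ge1$, the residual $r^k=(y^k-y^{k-1})/\rho$ has constant nonzero modulus. So no cluster point is stationary.

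A continuous operator satisfies Assumption 1 of [22]. That assumption and a large penalty are therefore not enough for exact convergence. Some further control of the operator is needed, and in our results the tail slope provides it.

## 6. Conclusion

We analyzed a single-loop LST-based ADMM with a small penalty and a damped multiplier step. Assume $\delta_{3s}<1/2$, a touching quadratic minorant of the loss, and a well-separated stationary point. With an unbiased shrinking operator of small threshold, the method then converges from every start to the unique global minimizer, and it does so linearly when the loss is smooth. The conditioning of the loss affects the rate, but not the admissible matrices or the sparsity level.

Two questions remain open: the best isometry constant that is uniform over such losses, and whether the factor $L_f/\mu$ in the iteration count can be reduced to its square root without enlarging the support.
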